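# When Does Hypergraph PageRank Reduce to Graph Flows? A Parallel Dichotomy for Piecewise-Quadratic Potentials of Bounded Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergraph models for semi-supervised learning replace the graph Laplacian by a non-linear operator determined by convex hyperedge potentials. We ask for which potentials the resulting systems can be solved by a few calls to a graph algorithm. Throughout, the rank is bounded, the data are polynomially bounded and the error is inverse polynomial. We show that $O(\log^3 m)$ minimum-cost flow computations suffice on $m$ hyperedges whenever the potentials satisfy an approximate submodular inequality. No smoothness is needed and the flow solver is a black box, so these systems can be solved in polylogarithmic depth. We then classify all finite families of rational piecewise-quadratic potentials that include ordinary edges. With constant teleportation, PageRank reduces to flows in this way if the potentials have kinks only where two coordinates tie. Otherwise it is P-hard under polylogarithmic-space reductions. A second dichotomy covers small teleportation. In particular, the vertex-weighted $\ell_\infty$ potential proposed for manifold learning is hard for unequal weights on three or more vertices, while its $\ell_p$ versions reduce to flows for every fixed $1<p<\infty$.

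## 1. Introduction

Graph-based semi-supervised learning extends a few known labels to a whole dataset by penalizing predictors that vary across edges. The predictor solves a Laplacian linear system, of which personalized PageRank is the best-known example. These systems can be solved to high accuracy, both sequentially and in parallel.

**From Graph Solvers to Hypergraph Solvers** Hypergraph models penalize variation over groups of vertices (Hein et al., 2013). Following Ameranis et al. (2024), we allow any *potential* on a hyperedge $h$: a convex function $\mathcal Q_h:\mathbb R^h\to\mathbb R_{\ge0}$ that is 2-positively homogeneous and invariant under adding constants. Their examples are:

- the squared range $(\max_i x_i-\min_i x_i)^2$;
- the directed edge $(x_1-x_2)_+^2$;
- squared Lovász extensions of submodular cut functions;
- a vertex-weighted $\ell_\infty$ potential.

All four are piecewise quadratic. Ameranis et al. ask for better dependence on the error and for algorithms suited to massive, distributed data. A short reduction to a standard graph problem would address both requests. We study when such a reduction exists.

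**The Problem: High-Accuracy Hypergraph Laplacian Systems** Consider a hypergraph with $m$ hyperedges, weights $w_h$, degree matrix $D$ and no isolated vertices. Given a seed $s$ and a teleportation parameter $\lambda$, we minimize

$$G(x)=\frac12\sum_h w_h\mathcal Q_h(x_h)+\frac\lambda2\|x\|_D^2-\langle s,x\rangle. \tag{1}$$

A vector $x$ is *$\epsilon$-approximate* if $G(x)-\mathrm{OPT}\le\epsilon|\mathrm{OPT}|$. An instance is *$c$-bounded* if $w_h,\lambda\in[m^{-c},m^c]$, $\mathcal Q_h(x)\le m^c\|x\|_2^2$ and $\epsilon\ge m^{-c}$. Both $c$ and the rank $r=\max_h|h|$ are constants. We assume that potentials can be evaluated to $O(\log m)$ bits in polylogarithmic time.

We measure cost in *flow rounds*. A flow round solves one minimum-cost flow problem, with dual solution, on polynomially bounded integer data. Its graph is the clique expansion together with one extra vertex, with each edge replaced by polylogarithmically many arcs. The round may also perform $m\operatorname{polylog}m$ work in polylogarithmic depth.

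**Previous Work** Fujii et al. (2021) and Li et al. (2020) give polynomial-time algorithms for squared Lovász extensions. Ameranis et al. (2024) handle all potentials with an iteration count proportional to $\epsilon^{-2}$. For the squared range they use $O(r/\epsilon^2)$ graph Laplacian solves. Yoshida (2026) solves that case to high accuracy in almost-linear time for every rank, through an exact convex-flow formulation.

Exact graph gadgets need not exist, even for submodular set functions of four variables (Živný et al., 2009). The closest precedents for our approach therefore use a graph only as an approximation. Axiotis et al. (2021) reduce decomposable submodular minimization to maximum flow by approximating base polytopes with graphs. Iterative refinement (Adil et al., 2019; Chen and Ye, 2024; Chen et al., 2025) boosts approximations of $\ell_p$-type objectives, and relies on exponents strictly between $1$ and $\infty$. On the negative side, Kyng and Zhang (2017) and Ding et al. (2022) encode general linear systems and programs in slight extensions of graph problems. Our gadgets follow their plan of simulating additions.

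**Our contributions** We first show that graph preconditioning reaches high accuracy without smoothness. If the potentials are submodular up to a constant factor, in the sense of Definition 2.1, then $O(\log^3m)$ flow rounds solve Problem 1 (Theorem 3.1). The same holds for sums of non-homogeneous convex functions (Theorem 4.1).

We then determine the parallel complexity of every finite family of rational piecewise-quadratic potentials that includes ordinary edges (Theorem 3.2). Each family is solved by flow rounds, is solved by linear algebra, or is P-hard. Here and below, *P-hard* means that for some $c$ the $c$-bounded problem is hard for P under $O(\log^2n)$-space reductions. These reductions have quasi-polynomial size. An algorithm with polylogarithmic depth and quasi-polynomial work for such a problem would give one for all of P.

| Potential (fixed rank, ordinary edges allowed) | Constant $\lambda$ | $\lambda\ge m^{-c}$ |
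|---|---|---|
| Squared range, directed edge | flow rounds | flow rounds |
| Squared Lovász extension | flow rounds | P-hard for some of rank 4 |
| Weighted $\ell_p$, fixed $1<p<\infty$ | flow rounds | flow rounds |
| Weighted $\ell_\infty$, unequal weights, rank $\ge3$ | P-hard | P-hard |

Inverse-polynomial accuracy is essential to this comparison. The classical P-hardness of linear programming concerns exact solutions, and with exponentially large numbers even maximum flow is P-complete (Goldschlager et al., 1982). We obtain hardness that tolerates error from the interactive proofs of Fortnow and Lund (1993).

**Paper organization** Section 2 introduces our conditions on potentials, and Section 3 states the results for Problem 1. Section 4 presents the algorithm. Section 5 treats vertex-weighted potentials. Background is in Section A and all proofs are in Section B.

## 2. Graphic Hypergraph Potentials

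A function on $\mathbb R^h$ is *submodular* if $f(x\vee x')+f(x\wedge x')\le f(x)+f(x')$. The Lovász extension of a submodular cut function has this property, but its square usually does not. We use a weaker inequality. Let $q(x)=\sum_{i<j}(x_i-x_j)^2$.

**Definition 2.1.** Let $\gamma\ge1$. A convex shift-invariant function $f$ is *$\gamma$-submodular* if, for every affine $\ell\le f$, the function $F=f-\ell$ satisfies

$$F\Big(x+\frac{z-x}{\gamma}\Big)\le\gamma\,\big(F(x)+F(x')\big)\qquad\text{for all }x,x'\text{ and }z\in\{x\vee x',\,x\wedge x'\}.$$

A potential $\mathcal Q$ is *$\gamma$-graphic* if $\mathcal Q+\eta q$ is $\gamma$-submodular for every $\eta>0$.

Positive scaling and adding shift-invariant affine functions preserve $\gamma$-submodularity.

**Piecewise-Quadratic Potentials** A potential is *piecewise quadratic* if it equals a quadratic form $x^\top A_kx$ on each full-dimensional cone of a finite polyhedral fan. It is *rational* if the cones and matrices are. We call the cones *pieces* and their common facets *walls*. A wall is a *kink* if the gradient jumps across it. Our classification uses three conditions.

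- **(T) Ties.** Every kink lies in a hyperplane $\{x_i=x_j\}$.
- **(P) Partitions.** Each $\ker A_k$ is spanned by the indicator vectors of a partition of the coordinates.
- **(L) Linear type.** There are no kinks, and all $A_k$ have the same kernel.

A squared Lovász extension satisfies (T). Its matrices are $vv^\top$ for the vertices $v$ of the base polytope, so it satisfies (P) exactly when each vertex has at most two non-zero entries. This holds for the squared range and the directed edge. For the cut function $\min(|S|,4-|S|)$, the vertices are the permutations of $(1,1,-1,-1)$, and both (P) and (L) fail.

**Lemma 2.2.** *The following potentials are $\gamma$-graphic:*

1. *submodular potentials, with $\gamma=1$;*
2. *piecewise-quadratic potentials satisfying (T) and (P), with $\gamma$ depending on the potential;*
3. *$\min_{u\in\mathbb R}\|W(x-u\mathbf 1)\|_p^2$, for $1<p<\infty$ and positive diagonal $W$, with $\gamma$ depending only on $p$.*

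The algorithm uses Definition 2.1 through one consequence. If each pair across a cut can be separated cheaply, so can the whole cut.

**Lemma 2.3.** *Let $f$ be $\gamma$-submodular on at most $r$ coordinates. Fix a point $x$ and an affine $\ell\le f$, set $F(u)=(f-\ell)(x+u)$, and let $t\ge F(0)$. Let $A$ be a non-empty proper set of coordinates and $L>0$. Suppose that for all $i\in A$ and $j\notin A$, some $u$ has $F(u)\le t$ and $u_i-u_j\ge L$. Then*

$$F(L\mathbf 1_A/C_0)\le C_0t,\qquad C_0=16\gamma^4r^2.$$

## 3. Hypergraph Laplacian Systems

Our first result allows the potential to differ from one hyperedge to another.

**Theorem 3.1.** *Fix $r,\gamma,c$. For every $c$-bounded instance of rank at most $r$ with $\gamma$-graphic potentials, an $\epsilon$-approximate solution to Problem 1 can be computed deterministically in $O(\log^3m)$ flow rounds.*

For piecewise-quadratic potentials we also identify all the hard cases.

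**Theorem 3.2.** *Let $\Gamma$ be a finite family of rational piecewise-quadratic potentials containing $(x_1-x_2)^2$. Consider $c$-bounded instances of Problem 1 with potentials from $\Gamma$.*

1. *Fix a rational $\lambda>0$. If all members of $\Gamma$ satisfy (T), then $O(\log^3m)$ flow rounds suffice. Otherwise the problem is P-hard.*
2. *Let $\lambda$ be part of the input. If all members satisfy (T) and (P), then $O(\log^3m)$ flow rounds suffice. If all members satisfy (L), the problem is in NC. In every other case it is P-hard.*

*The upper bounds hold for every constant $c$. Hardness holds for some $c$, under $O(\log^2n)$-space reductions.*

Any flow solver can be inserted into the reduction. Fact A.1 gives the following.

**Corollary 3.3.** *Each problem solved by flow rounds above has:*

1. *a randomized algorithm with polylogarithmic depth and polynomial work;*
2. *a deterministic algorithm with polylogarithmic depth and quasi-polynomial work;*
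3. *a sequential algorithm running in time $m^{1+o(1)}$.*

For constant $\lambda$, graph PageRank takes $O(\log(1/\epsilon))$ diffusion steps. Suppose that P does not have polylogarithmic-depth algorithms with quasi-polynomial work. Theorem 3.2 then shows that, when (T) fails, the $O(\epsilon^{-2})$ iterations of Ameranis et al. (2024) cannot be replaced by $\operatorname{polylog}(m/\epsilon)$ iterations of polylogarithmic depth and polynomial work. This remains true if each iteration may solve linear systems and minimum-cost flows with polynomially bounded data.

## 4. Graph preconditioning for non-smooth convex functions

This section gives our main optimization result.

**Theorem 4.1.** *Fix $r,\gamma,c$. Let $f_h:\mathbb R^h\to\mathbb R$ be $m$ convex, shift-invariant, $\gamma$-submodular functions with $2\le|h|\le r$, given by evaluation oracles. Assume that $f_h-m^{-c}q$ is convex and $|f_h(x)|\le m^c(1+\|x\|_2^2)$. Then Algorithm 1 minimizes $\sum_hf_h(x_h)$ to additive error $m^{-c}$ in $O(\log^3m)$ flow rounds.*

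Let $E_h$ be the arbitrarily oriented edges of the clique on $h$, and let $B_h$ map a vector to its differences along these edges. The clique expansion is the multigraph with edge set $E=\bigsqcup_hE_h$. For a circulation $\phi$ on it, put $y_h=B_h^\top\phi_h$ and define

$$\operatorname{gap}(x,\phi)=\sum_h\big[f_h(x_h)+f_h^*(y_h)-\langle x_h,y_h\rangle\big]. \tag{2}$$

Every bracket is non-negative, and the inner products sum to zero. By Fenchel duality, the gap is the primal error of $x$ plus the dual error of $\phi$.

Suppose the gap is at most $\Delta$. A *half-step* fixes one of $x,\phi$ and reduces the error of the other to $\Delta/4$. We describe both half-steps in one notation.

- In the primal half-step, $\mathcal M$ is the cut space and $\mathcal M_h=\operatorname{range}B_h$. A move $v\in\mathcal M$ changes the edge differences of $x$ by $v$.
- In the dual half-step, $\mathcal M$ is the cycle space and $\mathcal M_h=\mathbb R^{E_h}$. A move replaces $\phi$ by $\phi+v$.

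Let $F_h(v_h)$ be the $h$-th bracket in (2) after the move, and let $F=\sum_hF_h$. The best possible improvement is $g=F(0)-\min_{\mathcal M}F\in[0,\Delta]$.

---

**Algorithm 1** (atoms, loads and $v(\theta)$ are defined in Section 4.1)

Set $x=0$ and $\phi=0$. Let $\Delta$ be a polynomial upper bound on the gap.

While $\Delta>m^{-c}$:

1. For each of the two half-steps from the current pair:
   - Construct the atoms.
   - For $O(\log m)$ iterations, price the hyperedge loads by multiplicative weights and compute a response $\theta$ by Lemma 4.4.
   - Let $\hat\theta$ be the average response, and let $\Lambda=\max(1,\max_h\operatorname{load}_h(\hat\theta))$.
   - Choose the move $v(\hat\theta)/\Lambda$.
2. Apply both moves and halve $\Delta$.

Return $x$.

---

### 4.1. Sketch of Proof of Theorem 4.1

Write $z\sqsubseteq a$ if $z=\rho\circ a$ for some $\rho\in[0,1]^{E_h}$, where $\circ$ is the entrywise product. Thus $z$ carries out the move $a$ only partly, to a different extent on each edge. Put $C=3r^2C_0^2$ and

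$$\sigma_h(a)=F_h(0)+F_h(a)+\max\{F_h(z/C):z\in\mathcal M_h,\ z\sqsubseteq a\}.$$

Approximate submodularity makes partial moves affordable.

**Lemma 4.2.** *In either half-step:*

1. *$F$ has a minimizer $v^*\in\mathcal M$ with polynomially bounded entries and $\sum_h\sigma_h(v_h^*)=O(\Delta)$.*
2. *Let $\pi$ be a distribution on finitely many $a\in\mathcal M_h$, and let $z_a\sqsubseteq a$. If $z=\sum_a\pi_az_a$ lies in $\mathcal M_h$, then $F_h(z/C)\le C\sum_a\pi_a\sigma_h(a)$.*

We give each hyperedge a list $\mathcal A_h\subset\mathcal M_h$ of polylogarithmically many candidate moves, called *atoms*. Ideally it would choose a convex combination of them. However, a flow solver cannot force different edges to use the same coefficients. We let each edge $e$ choose its own coefficients $\theta_{a,e}$, and we charge for disagreement. Define

$$v_h(\theta)=\sum_{a\in\mathcal A_h}\theta_a\circ a,\qquad \mathcal P=\Big\{\theta\ge0:\ \sum_a\theta_{a,e}\le1\ \ \forall e,\quad v(\theta)\in\mathcal M\Big\}.$$

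Let $\bar\theta_a$ be the mean of the entries of $\theta_a$, and let $\operatorname{osc}\theta_a$ be their maximum minus their minimum. For $a\in\mathcal A_h$, put $d_a=F_h(a)-F_h(0)$ and $\sigma_a=\sigma_h(a)$. With $K=C^2+1$, set

$$\operatorname{load}_h(\theta)=\sum_{a\in\mathcal A_h}(\bar\theta_a+K\operatorname{osc}\theta_a),\qquad \operatorname{cost}(\theta)=\sum_h\sum_{a\in\mathcal A_h}(d_a\bar\theta_a+K\sigma_a\operatorname{osc}\theta_a).$$

These functions are convex and positively homogeneous. Fix a small dyadic constant $\delta$. Constants hidden in $O(\Delta)$ and $O(\delta\Delta)$ do not depend on $\delta$.

**Lemma 4.3.** *One can construct the atoms so that:*

1. *every $\theta\in\mathcal P$ with all loads at most $1$ satisfies $F(v(\theta))\le F(0)+\operatorname{cost}(\theta)$;*
2. *some $\theta^*\in\mathcal P$ has all loads at most $1$, $\operatorname{cost}(\theta^*)\le-g+O(\delta\Delta)$, and $\sum_{a,e}\sigma_a\theta^*_{a,e}=O(\Delta)$.*

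The loads are bounded by a constant on $\mathcal P$, so multiplicative weights can enforce them. It remains to respond to the prices.

**Lemma 4.4.** *Given $p_h\ge0$ with $\sum_hp_h\le1$, let $\Phi=\operatorname{cost}+\Delta\sum_hp_h\operatorname{load}_h$. In $O(\log m)$ flow rounds one can find $\theta\in\mathcal P$ with $\Phi(\theta)\le\Phi(\theta^*)+O(\delta\Delta)$.*

The proof uses follow-the-regularized-leader (see Shalev-Shwartz, 2012) with a piecewise-linear version of the entropy. As in the analysis of Ameranis et al. (2024), the error of each step is absorbed into the objective.

## 5. Gaussian-kernel Hypergraph Potentials

For manifold learning, Ameranis et al. (2024) weight each vertex of a hyperedge by a Gaussian function of its distance to the centroid. Their potential is the case $p=\infty$ of

$$\mathcal Q_{W,p}(x)=\min_{u\in\mathbb R}\|W(x-u\mathbf 1)\|_p^2.$$

With equal weights it is a multiple of the squared range. Any unequal weights change its parallel complexity.

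**Corollary 5.1.**

1. *Let $W$ be a positive rational diagonal matrix of order at least three that is not a multiple of the identity. With potentials $\mathcal Q_{W,\infty}$ and ordinary edges, Problem 1 is P-hard for every fixed rational $\lambda>0$.*
2. *For fixed $1<p<\infty$, $c$-bounded instances of bounded rank with potentials $\mathcal Q_{W_h,p}$ and polynomially bounded vertex weights are solved in $O(\log^3m)$ flow rounds.*

The first statement concerns worst-case hypergraphs. We do not claim that the hard instances arise from point clouds.

## 6. Conclusion and Open Problems

For a finite rational piecewise-quadratic family that includes ordinary edges, the parallel complexity of high-accuracy PageRank can be read from its kinks and kernels. Several questions remain.

**Practical Algorithms** Our constants are large, and there are $(\log m)^{O(r^2)}$ atoms per hyperedge. Can the dependence on $r$ be made polynomial? Obtaining almost-linear work and polylogarithmic depth together from our reduction would require such an algorithm for minimum-cost flow.

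**Beyond Piecewise-Quadratic Potentials** Theorem 3.1 does not assume a piecewise-quadratic form, but Theorem 3.2 does. A classification of all potentials remains open.

**Smaller Reductions** Our gadgets have linear size. The quasi-polynomial blow-up comes only from the space bound in Fact A.2, so a logarithmic-space verifier would give ordinary P-hardness.

## References

D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

R. K. Ahuja, D. S. Hochbaum, and J. B. Orlin. Solving the convex cost integer dual network flow problem. *Management Science*, 49, 2003.

K. Ameranis, A. DePavia, L. Orecchia, and E. Tani. Fast algorithms for hypergraph PageRank with applications to semi-supervised learning. *ICML*, 2024.

K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, and A. Vladu. Decomposable submodular function minimization via maximum flow. *ICML*, 2021.

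L. Chen, A. Graur, and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.

L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.

L. Chen and M. Ye. High-accuracy multicommodity flows via iterative refinement. *ICALP*, 2024.

L. Csanky. Fast parallel matrix inversion algorithms. *SIAM Journal on Computing*, 5, 1976.

M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. *ICALP*, 2022.

S. Fenner, R. Gurjar, and T. Thierauf. Bipartite perfect matching is in quasi-NC. *STOC*, 2016.

L. Fortnow and C. Lund. Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science*, 113, 1993.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

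K. Fujii, T. Soma, and Y. Yoshida. Polynomial-time algorithms for submodular Laplacian systems. *Theoretical Computer Science*, 892, 2021.

L. M. Goldschlager, R. A. Shaw, and J. Staples. The maximum flow problem is log space complete for P. *Theoretical Computer Science*, 21, 1982.

M. Hein, S. Setzer, L. Jost, and S. S. Rangapuram. The total variation on hypergraphs – learning on hypergraphs revisited. *NeurIPS*, 2013.

R. Kyng and P. Zhang. Hardness results for structured linear systems. *FOCS*, 2017.

P. Li, N. He, and O. Milenkovic. Quadratic decomposable submodular function minimization: theory and practice. *JMLR*, 21, 2020.

K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7, 1987.

S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 4, 2012.

D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.

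Y. Yoshida. Solving hypergraph Laplacian systems in almost-linear time. arXiv:2604.27651, 2026.

S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157, 2009.

# Supplementary Material

## A. Notation and mathematical preliminaries

We write $\vee$ and $\wedge$ for the entrywise maximum and minimum, and $u_+=u\vee0$. Subgradients of a shift-invariant function, and slopes of its affine minorants, are orthogonal to $\mathbf 1$. Its conjugate is $f^*(y)=\sup_x(\langle x,y\rangle-f(x))$ for $y\perp\mathbf 1$. The cut space of a graph consists of the edge-difference vectors, and the cycle space consists of the circulations.

**Fact A.1.** Minimum-cost flow on $m$ arcs with polynomially bounded integer data can be solved in time $m^{1+o(1)}$ (Chen et al., 2022). Through the standard reduction to weighted bipartite matching, it can also be solved in polylogarithmic depth, either with randomized polynomial work (Mulmuley et al., 1987) or with deterministic quasi-polynomial work (Fenner et al., 2016). Shortest paths in the residual graph give a dual solution within the same bounds.

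**Fact A.2** (Fortnow and Lund, 1993). Every language in P has a public-coin interactive proof whose verifier uses polynomial time and $O(\log^2n)$ space. The maximum acceptance probability is at least $2/3$ on members and at most $1/3$ on non-members.

**Fact A.3** (Freund and Schapire, 1997). For $n$ experts with gains in $[0,W]$, multiplicative weights has average regret at most $\delta$ after $O(W^2\delta^{-2}\log n)$ iterations.

## B. Deferred proofs

### B.1. Deferred proofs from Section 2

*Proof of Lemma 2.2.* **Part 1.** The function $F=\mathcal Q+\eta q-\ell$ is submodular and non-negative, which gives the inequality with $\gamma=1$.

**Part 2.** By (P), each $A_k$ has the same kernel as the Laplacian of a disjoint union of cliques. The two quadratic forms therefore agree up to constant factors. Replacing $u$ by $u_+$ does not increase a Laplacian form. Hence some $\kappa\ge1$ satisfies $u_+^\top A_ku_+\le\kappa^2u^\top A_ku$ for all $k$ and $u$.

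Let $f=\mathcal Q+\eta q$. Its distributional Hessian consists of the matrices $2A_k$, a Laplacian, and terms supported on kinks. By (T), the last terms are non-negative multiples of matrices $(e_i-e_j)(e_i-e_j)^\top$. So the Hessian $H$ of any mollification of $f$ satisfies $u_+^\top Hu_+\le\kappa^2u^\top Hu$.

Equivalently, the mixed derivative in the directions $u+u_+/\kappa$ and $u-u_+/\kappa$ is non-negative. Integrating over a parallelogram and removing the mollification gives

$$f(z+u_+/\kappa)+f(z-u_+/\kappa)\le f(z+u)+f(z-u). \tag{3}$$

Now let $F=f-\ell\ge0$, which also satisfies (3). Fix $x,x'$ and $t>F(x)+F(x')$. Write $x'-x=p+n$ with $p=(x'-x)_+$. Let $N$ be the number of pieces and $\tau=(14\kappa)^{-N}$. We claim that $F(x+\tau p)\le2t$.

Suppose not. For $a\in[\tau,1]$, convexity gives $F(x+ap)>2t$ and $F(x+ap+an)<t$. Let $b(a)\in(0,a)$ be the least $b>0$ with $F(x+ap+bn)=2t$. Scaling a point toward $x$ shows that $b(a)$ is non-decreasing.

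Among the $N+1$ numbers $\tau(14\kappa)^k$, $0\le k\le N$, there are $a_1<a_2$ whose points $z_i=x+a_ip+b(a_i)n$ lie in the same closed piece. Let $y\in\partial F(z_1)$ be the gradient given by that piece. The subgradient inequality at $x+a_1(p+n)$ gives $\langle y,n\rangle\le0$. At $x$ it gives $\langle y,z_1-x\rangle\ge t$. Therefore

$$\langle y,p\rangle\ge t/a_1.$$

On $[z_1,z_2]$, the function $F$ is a non-negative convex quadratic with both endpoint values $2t$. Hence $\langle y,z_2-z_1\rangle\ge-8t$.

Apply (3) with $z=(z_1+z_2)/2$ and $u=(z_2-z_1)/2$, so that $u_+=(a_2-a_1)p/2$. Since $F\ge0$,

$$4t\ \ge\ F(z+u_+/\kappa)\ \ge\ 2t-4t+\frac{(a_2-a_1)t}{2\kappa a_1}.$$

This gives $a_2\le(1+12\kappa)a_1$, contradicting $a_2\ge14\kappa a_1$.

The claim proves the inequality for $x\vee x'$ with $\gamma=1/\tau$. The same argument applied to $f(-\,\cdot)$ handles $x\wedge x'$.

**Part 3.** Write the potential as $\nu^2$, where $\nu$ is a seminorm. The function $\nu^p=\min_u\sum_iW_{ii}^p|x_i-u|^p$ is submodular, because partial minimization preserves submodularity (Topkis, 1978).

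It suffices to treat $F=\nu^2+\eta q-\ell$ with minimum value $0$, attained at some $z$. Let $t=F(x)+F(x')$. If $t=0$, then $x$ and $x'$ differ by a constant and there is nothing to prove. Otherwise rescale so that $\max(\nu(z)^2,t)=1$.

For a suitable $\xi\in\partial\nu(z)$ we have $F=\beta_2+\eta q(\cdot-z)$, where, writing $a=\nu(z)$ and $b=\nu(v)$,

$$\beta_k(v)=\big[b^k-a^k-ka^{k-1}(b-a)\big]+ka^{k-1}\big(b-\langle\xi,v\rangle\big).$$

Here $0\le b-\langle\xi,v\rangle\le2b$. We claim that $\beta_2(v)=O(t)$ if and only if $\beta_p(v)=O(t)$. Either condition bounds $b$ by a constant. If $t=1$, both quantities are then bounded. If $a=1$, they agree up to constant factors for bounded $b$.

The function $\beta_p+\eta q(\cdot-z)$ is non-negative and submodular. It is $O(t)$ at $x$ and $x'$, hence also at $x\vee x'$ and $x\wedge x'$. By the claim, $F$ is $O(t)$ at these points too. Convexity completes the proof. ∎

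*Proof of Lemma 2.3.* Call $u$ *$k$-small* if $F(u/k)\le kt$, where $k\ge1$. This property is preserved by increasing $k$ and by shifting $u$. By convexity, a sum of at most $r$ such vectors is $rk$-small. By Definition 2.1, truncating a $k$-small vector from above or below at any level gives a $2\gamma k$-small vector.

Shift and truncate each given vector twice to obtain $u^{ij}$ with entries in $[0,L]$, $u^{ij}_i=L$ and $u^{ij}_j=0$. Let $n$ be the number of coordinates outside $A$. The vector

$$v^i=\Big(\sum_{j\notin A}u^{ij}-(n-1)L\mathbf 1\Big)_+$$

equals $L$ at $i$ and vanishes outside $A$. Thus $(\sum_{i\in A}v^i)\wedge L\mathbf 1=L\mathbf 1_A$. We used four truncations and two sums, so this vector is $C_0$-small. ∎

### B.2. Deferred proofs from Section 3

*Proof of Theorem 3.1.* By homogeneity, assume $\|s\|_\infty=1$. Testing a multiple of a coordinate vector shows that $|\mathrm{OPT}|\ge m^{-O(1)}$. Since $\mathrm{OPT}\le0$, the minimizer has norm $m^{O(1)}$.

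Add a vertex $o$. Apply Theorem 4.1 to the functions $\frac{w_h}2(\mathcal Q_h+\eta q)$ and, for each vertex $i$, the submodular function

$$\tfrac\lambda2D_{ii}(x_i-x_o)^2-s_i(x_i-x_o).$$

Shift the output so that $x_o=0$. A sufficiently small inverse-polynomial $\eta$ raises the optimum by at most $\epsilon|\mathrm{OPT}|/2$. Solving to that same additive error proves the theorem. ∎

*Proof of Theorem 3.2.* **Upper bounds.** Under (T) and (P), use Lemma 2.2 and Theorem 3.1.

For fixed $\lambda$ under (T), consider the potential $\mathcal Q'_h=\mathcal Q_h(x_h)+\lambda\|x_h-x_o\mathbf 1\|_2^2$ on $h\cup\{o\}$. It satisfies (T). It also satisfies (P), because every kernel consists of the constant vectors. Apply Theorem 4.1 to $\frac{w_h}2(\mathcal Q'_h+\eta q)$ as above, attaching each term $-s_i(x_i-x_o)$ to one hyperedge containing $i$.

Under (L), choose one matrix $A_h$ for each potential. The distributional Hessian of $G$ lies between constant multiples of $M=\sum_hw_hA_h+\lambda D$. Gradient descent in the $M$-norm therefore needs $O(\log(1/\epsilon))$ steps, and $M^{-1}$ is computable in NC (Csanky, 1976).

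**A robust system of constraints.** Take a language in P and the verifier of Fact A.2, equipped with a clock. Its configurations form an acyclic graph of size $2^{O(\log^2n)}$. Give each configuration a variable $V$, and impose:

- $V\ge V'$ for each successor after a deterministic step or a prover's bit;
- $2V\ge V'+V''$ at a coin toss;
- $V=1$ at acceptance and $V=0$ at rejection;
- $2V_{\rm start}\le1$.

For a non-member, the optimal acceptance probabilities form a solution. Conversely, suppose all violations are at most $\zeta$. Backward induction shows that $V_{\rm start}$ is at least the optimal acceptance probability minus $\zeta(1+\text{depth})$.

With auxiliary variables, we obtain $N=2^{O(\log^2n)}$ constraints of the forms

$$X+Y=Z,\qquad X\le0,\qquad X=0,\qquad X=1. \tag{4}$$

For a non-member there is a solution with entries $O(1)$. For a member, every assignment violates some constraint by $\Omega(1/N)$. It remains to distinguish these cases using Problem 1.

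**Choosing the seed.** Choose offsets $x^0$, subgradients $\xi_h\in\partial\mathcal Q_h(x^0_h)$ and a target vector $b$. Set $s=\frac12\sum_hw_h\xi_h+\lambda D(x^0+b)$. Up to a known constant, $2G(x^0+u)$ equals

$$\Psi(u)=\sum_hw_h\beta_h(u_h)+\lambda\|u-b\|_D^2,$$

where

$$\beta_h(u)=\mathcal Q_h(x_h^0+u)-\mathcal Q_h(x_h^0)-\langle\xi_h,u\rangle\ge0.$$

An ordinary edge has $\beta_h(u)=(u_1-u_2)^2$, whatever its offsets.

To *pin* a vertex $i$ at a value, join it by an edge of weight $M$ to a private twin and give both that target. This costs nothing when both take the value, and in general $\Psi(u)\ge\lambda M(u_i-b_i)^2$. Unpinned vertices have target $0$. Each variable of (4) is the displacement $u_i$ of one vertex, and the constraints $X=0$ and $X=1$ are imposed by pins. Weights are $1$ unless stated otherwise.

**Case A: some potential violates (T).** Take a rational point $z$ in the relative interior of a kink that is not a tie, at which the two gradients $\xi^\pm$ differ. Their difference $a=\xi^+-\xi^-$ is normal to the kink and orthogonal to $\mathbf 1$. So it has at least three non-zero entries, say $a_1>0$, $a_2$ and $a_3$.

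Give each vertex used in position $k$ the offset $\tau z_k$. For $\|u\|\le o(\tau)$, homogeneity gives the upper bounds below; the lower bounds hold for all $u$.

- With subgradient $\tau(\xi^++\xi^-)/2$, we have $\beta(u)\ge\frac\tau2|\langle a,u\rangle|$. Also $\beta(u)=O(\|u\|^2)$ if $\langle a,u\rangle=0$.
- With subgradient $\tau\xi^-$, we have $\beta(u)\ge\tau\langle a,u\rangle_+$. Also $\beta(u)=O(\|u\|^2)$ if $\langle a,u\rangle\le0$.

Below, each $0$ denotes a fresh vertex pinned at zero, and all remaining positions are filled in the same way. For $X\le0$, use the hyperedge $(X,0,0,\dots)$ of the second kind. For $X+Y=Z$, create vertices $R,S$ and three hyperedges of the first kind:

$$(X,R,0,\dots),\qquad(Y,0,S,\dots),\qquad(Z,R,S,\dots). \tag{5}$$

Every vertex occupies only one position, so the offsets are consistent.

If $X+Y=Z$, then $R=-a_1X/a_2$ and $S=-a_1Y/a_3$ make all three inner products with $a$ zero. In general, the third inner product minus the first two equals $a_1(Z-X-Y)$, up to the errors of the pins.

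Take $\tau=M=N^4$. If (4) has a bounded solution, then $\min\Psi=O(N)$. If $\Psi(u)\le N^{3/2}$, every constraint holds to within $O(N^{-5/4})=o(1/N)$. This separates the two cases.

**Case B: some potential violates (P), and some potential violates (L).** Take $\lambda=N^{-5}$ and $\tau=M=N^5$. All degrees will be at least $1$. Thus $\Psi(u)\le N^{-3}$ implies $\|u\|_\infty=O(N)=o(\tau)$, and the local formulas below apply.

Let $A$ be a piece matrix violating (P). Its range lies in $\mathbf 1^\perp$ and is spanned by its non-zero vectors of minimal support. If all these vectors had two non-zero entries, the kernel would be spanned by a partition. So one of them, $a$, has a support $I\supseteq\{1,2,3\}$ after relabelling. By minimality, the projection of $\ker A$ to $I$ is exactly $a^\perp$.

Take offsets $\tau z$ with $z$ a rational point interior to this piece. Then $\beta(u)=u^\top Au=\Omega(\langle a,u\rangle^2)$. Use the gadget (5), but fill the positions outside $I$ with fresh unpinned vertices. A correct addition extends to bounded displacements with $\beta=0$ on all three hyperedges. If $\Psi\le N^{-3}$, every addition and pin is correct to within $O(N^{-3/2})$.

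For inequalities, use the potential violating (L). We choose a wall and an integer vector $v$ as follows.

- Suppose the potential has a kink, with gradient jump $a'$. Use a hyperedge of the second kind from Case A with weight $1/\tau$, and let $v$ be a positive multiple of $a'$. The weighted cost is at least $\langle a',u\rangle_+$. It is $O(1/\tau)$ at $u=Xv$ for bounded $X\le0$.
- Otherwise, two adjacent pieces have different kernels. Label them so that some $v$ lies in $\ker A_1\setminus\ker A_2$. Their gradients agree on the wall, so $A_1-A_2$ annihilates its span. Hence $v$ is transverse to the wall, and we orient it into the second piece. Use offsets $\tau z'$ with $z'$ a rational point in the relative interior of the wall. Then $\beta(u)=u^\top A_ku$ on side $k$, which vanishes at $u=Xv$ for $X\le0$.

To impose $X\le0$, compute the variables $v_kX$ using $O(1)$ further additions. Join them by ordinary edges to the fresh vertices of this hyperedge. If $\Psi\le N^{-3}$, its displacement is $Xv+O(N^{-3/2})$. In either subcase, the bound on its cost then forces $X\le O(N^{-3/2})$.

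A bounded solution of (4) gives $\min\Psi=O(N(\lambda+1/\tau))=O(N^{-4})$. For a member of the language, we have shown that $\min\Psi>N^{-3}$.

**Conclusion.** Both constructions have $\Theta(N)$ hyperedges and polynomially bounded data, and are computable in $O(\log N)$ space. Since $|\mathrm{OPT}|\le\|s\|_{D^{-1}}^2/(2\lambda)=N^{O(1)}$, an inverse-polynomial $\epsilon$ distinguishes the two cases. Case A proves hardness in Part 1. Cases A and B together cover all remaining families in Part 2. ∎

### B.3. Deferred proofs from Section 4

The hypotheses of Theorem 4.1 bound $f_h$ and $f_h^*$, and hence their Lipschitz constants, by a polynomial on balls of polynomial radius. The initial gap is polynomially bounded. While the gap remains so, all $B_hx_h$ and $y_h$ are polynomially bounded. The first bound follows from strong convexity, and the second from $f_h^*(y)\ge\|y\|_2-2m^c$.

*Proof of Lemma 4.2.* **Primal half-step.** Identify elements of $\mathcal M_h$ with vertex vectors modulo constants. For Part 2, let $t=\sum_a\pi_a(F_h(0)+F_h(a))$. For each ordered pair $(i,j)$, put

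$$u^{ij}=\sum_{a:\,a_i>a_j}\pi_aa.$$

Convexity gives $F_h(u^{ij})\le t$. Since $z_a\sqsubseteq a$, we have $z_i-z_j\le u^{ij}_i-u^{ij}_j$.

Up to a constant, $z$ is the sum of fewer than $r$ layers $L\mathbf 1_A$. Each layer satisfies $L\le z_i-z_j$ for $i\in A$ and $j\notin A$, so Lemma 2.3 applies to it. Convexity now gives $F_h(z/C)\le C_0t$.

This proves Part 2. With $\pi$ concentrated at $v_h^*$, it also gives $\sigma_h(v_h^*)=O(F_h(0)+F_h(v_h^*))$ for any minimizer. Summing proves Part 1.

**Dual half-step.** Part 2 is Jensen's inequality, since every $z_a$ lies in $\mathcal M_h$.

For Part 1, take any minimizer $v^*$. We reroute its flow inside each clique while keeping $d=B_h^\top v_h^*$ fixed. This preserves both feasibility and $F$. Put

$$t=F_h(0)+F_h(v_h^*)+\Delta/m,\qquad J(u)=f_h(x_h+u)+f_h^*(y_h)-\langle x_h+u,y_h\rangle.$$

Then $J\ge0$ and $J(0)=F_h(0)\le t$. By the definition of the conjugate,

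$$F_h(v)=J(0)+\sup_u\big(\langle B_h^\top v,u\rangle-J(u)\big). \tag{6}$$

In particular, $J(u)\ge\langle d,u\rangle-t$. Define

$$k_{ij}=\min_{u:\,u_i>u_j}\frac{J(u)+t}{u_i-u_j}>0.$$

The minimum exists by strong convexity. By (6), a single-edge flow with divergence $\alpha(e_i-e_j)$, where $0\le\alpha\le k_{ij}$, has $F_h\le2t$.

Fix a non-empty proper set $A\subset h$. Let $k=\max_{i\in A,j\notin A}k_{ij}$ and $L=t/k$. For a pair across this cut, the minimizer defining $k_{ij}$ has $u_i-u_j\ge L$. Scale it down until $u_i-u_j=L$. By convexity, the result has $J\le t+kL=2t$.

Lemma 2.3 gives $J(L\mathbf 1_A/C_0)\le2C_0t$. Combining this with $J(u)\ge\langle d,u\rangle-t$ yields

$$\sum_{i\in A}d_i\le3C_0^2k.$$

By the max-flow min-cut theorem, $d$ is the divergence of an acyclic flow obeying the capacities $3C_0^2k_{ij}$. Use this flow as $v_h^*$. Its entries are at most $\|d\|_1$ in absolute value.

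If $z\sqsubseteq v_h^*$, then $z/C$ is a convex combination of $0$ and the single-edge flows above. Thus $\sigma_h(v_h^*)\le3t$. The values of $t$ sum to at most $3\Delta$. ∎

*Proof of Lemma 4.3.* Let $\eta=\delta/(4K)$. Take a dyadic geometric grid of ratio at most $1+\eta$ covering $[m^{-c'},m^{c'}]$, for a sufficiently large constant $c'$, and add $0$ to it. In the dual half-step, list all vectors whose absolute entries lie in the grid. In the primal half-step, list the edge differences of all vertex vectors whose consecutive sorted gaps lie in the grid. Multiply every listed vector by $1-\delta$ to obtain $\mathcal A_h$. There are $(\log m)^{O(r^2)}$ atoms.

**Part 1.** Fix $h$. Write $l_a=\min_e\theta_{a,e}$, $o_a=\operatorname{osc}\theta_a$ and $o=\sum_ao_a$. Then

$$v_h(\theta)=\sum_al_aa+oz.$$

If $o>0$, the vector $z$ lies in $\mathcal M_h$ and has the form required in Lemma 4.2, with $\pi_a=o_a/o$. If $o=0$, take $z=0$.

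The load bound gives $\sum_al_a+Co\le1$. So $v_h(\theta)$ is a convex combination of the atoms, $z/C$ and $0$. Therefore

$$F_h(v_h(\theta))\le F_h(0)+\sum_al_ad_a+C^2\sum_ao_a\sigma_a.$$

Since $|d_a|\le\sigma_a$, we have $l_ad_a\le\bar\theta_ad_a+o_a\sigma_a$. Summing over $h$ proves Part 1.

**Part 2.** Decompose $v^*$ into at most $|E|$ multiples of cuts or cycles whose signs agree with $v^*$. Discard those with coefficient below $m^{-c'}$. The remainder $v^\circ\in\mathcal M$ satisfies $v^\circ_h\sqsubseteq v_h^*$, and its non-zero absolute entries lie in the range of the grid. The Lipschitz bound gives $F_h(v_h^\circ)\le F_h(v_h^*)+\delta\Delta/m$.

Round the absolute entries or the sorted gaps of $v_h^\circ$ down to the grid. This gives an atom $a=(1-\delta)\rho\circ v_h^\circ$ with $\rho\in[1-\eta,1]^{E_h}$. We can write

$$a=(1-\delta)(1-\eta)v_h^\circ+(1-\delta)\eta C\,(z/C),\qquad z\in\mathcal M_h,\quad z\sqsubseteq v_h^*.$$

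The two coefficients sum to a number in $[1-2\delta,1]$. With $t_h=\sigma_h(v_h^*)+\Delta/m$, convexity gives

$$F_h(a)\le F_h(v_h^*)+O(\delta t_h),\qquad\sigma_a=O(t_h).$$

Set $\theta^*_{a,e}=(1-\delta)/\rho_e$ for this atom, and $0$ for all other atoms of $h$. Then $v(\theta^*)=(1-\delta)^2v^\circ\in\mathcal M$. The non-zero coefficients lie in $[1-\delta,1-\delta+2\eta]$. Hence each load is at most $1-\delta+2\eta+2K\eta\le1$.

The contribution of $h$ to the cost is at most $F_h(v_h^*)-F_h(0)+O(\delta t_h)$. Since $\sum_ht_h=O(\Delta)$, Part 2 follows. ∎

*Proof of Lemma 4.4.* For $a\in\mathcal A_h$, put $\omega_a=\sigma_a+\Delta p_h$. Let $\mu(\theta)=\sum_{a,e}\omega_a\theta_{a,e}$, so that $\mu(\theta^*)=O(\Delta)$. The function $\Phi+\delta\mu$ is convex and positively homogeneous. Its subgradients $\xi$ satisfy $|\xi_{a,e}|\le L\omega_a$, where $L=K+2$.

**The regularizer.** Let $\zeta=\delta/(2L)$, and choose $\nu=m^{-O(1)}$ with $\nu\sum_{a,e}\omega_a\le\Delta$. Take a set $Z\subset[0,1]$ of $O(\log m)$ points such that each $t\in[0,1]$ is within $\zeta(t+\nu)$ of $Z$. Define

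$$\psi(t)=\sum_{b\in Z}(t-b)_+,\qquad R(\theta)=2L\sum_{a,e}\omega_a\psi(\theta_{a,e}).$$

Every summand of $\psi$ is convex. Considering only the point of $Z$ nearest to $(t+t')/2$ gives

$$\psi(t)+\psi(t')-2\psi\Big(\frac{t+t'}2\Big)\ge\frac{|t-t'|}2-\zeta\Big(\frac{t+t'}2+\nu\Big).$$

Write $S(\theta,\theta')=R(\theta)+R(\theta')-2R(\frac{\theta+\theta'}2)$. Summing the last inequality shows that every subgradient $\xi$ satisfies

$$|\langle\xi,\theta-\theta'\rangle|\le S(\theta,\theta')+\tfrac\delta2\big(\mu(\theta)+\mu(\theta')\big)+\delta\Delta. \tag{7}$$

**The iteration.** For $k=1,\dots,T$, let $\theta^k$ minimize

$$H_k(\theta)=R(\theta)+\sum_{j<k}\langle\xi^j,\theta\rangle$$

over $\mathcal P$, and choose $\xi^k\in\partial(\Phi+\delta\mu)(\theta^k)$.

For $\theta'\in\mathcal P$, the midpoint of $\theta^k$ and $\theta'$ is feasible. Hence $H_k(\theta')\ge H_k(\theta^k)+S(\theta^k,\theta')$. By homogeneity, $\langle\xi^k,\theta^k\rangle=(\Phi+\delta\mu)(\theta^k)$. Together with (7), these give

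$$H_{k+1}(\theta')\ge H_k(\theta^k)+\Phi(\theta^k)+\tfrac\delta2\big(\mu(\theta^k)-\mu(\theta')\big)-\delta\Delta.$$

Use $\theta'=\theta^{k+1}$ for $k<T$, and $\theta'=\theta^*$ for $k=T$. Since $H_1\ge0$ and $\mu\ge0$, telescoping gives

$$\sum_{k=1}^T\Phi(\theta^k)\le H_{T+1}(\theta^*)+\tfrac\delta2\mu(\theta^*)+T\delta\Delta.$$

On the other hand,

$$H_{T+1}(\theta^*)\le2L|Z|\,\mu(\theta^*)+T(\Phi+\delta\mu)(\theta^*).$$

For $T\ge|Z|/\delta$, the average of the $\theta^k$ therefore has the required value.

**Each step is a flow round.** The objective $H_k$ is separable, and different edges interact only through $v(\theta)\in\mathcal M$. For each edge $e$, let $\chi_e(v_e)$ be the minimum of its terms subject to

$$\theta_{a,e}\ge0,\qquad\sum_a\theta_{a,e}\le1,\qquad\sum_a\theta_{a,e}a_e=v_e.$$

Split each variable at the points of $Z$. The attainable triples consisting of these two sums and the objective then form a three-dimensional zonotope with polylogarithmically many generators. So $\chi_e$ is convex and piecewise linear, has polylogarithmically many pieces, and is computable in polylogarithmic time.

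Minimizing $\sum_e\chi_e(v_e)$ over the cycle space is a minimum-cost circulation problem with one arc per piece. Minimizing it over the cut space is the dual of such a problem (Ahuja et al., 2003). We recover $\theta$ from $v$ edge by edge.

Finally, keep all coefficients to $O(\log m)$ bits. Round the breakpoints and slopes of each $\chi_e$ to a sufficiently fine inverse-polynomial dyadic grid, preserving convexity and its domain, whose endpoints are dyadic. After scaling, the flow data are polynomially bounded integers. Feasibility remains exact, and each $H_k$ is minimized to within $\delta\Delta$. This adds only $O(\delta\Delta)$ per step to the inequalities above. ∎

*Proof of Theorem 4.1.* On $\mathcal P$, every load is at most $(K+1)r^2$. Apply Fact A.3 with one expert of gain $\operatorname{load}_h$ for each $h$, and one additional expert of constant gain $1$. For the prices $p$ of each iteration, Lemmas 4.3 and 4.4 give a response satisfying

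$$\operatorname{cost}(\theta)+\Delta\sum_hp_h(\operatorname{load}_h(\theta)-1)\le-g+O(\delta\Delta).$$

After $O(\log m)$ iterations, the regret bound and convexity imply

$$\operatorname{cost}(\hat\theta)+\Delta(\Lambda-1)\le-g+O(\delta\Delta).$$

Since $g\le\Delta$ and $\Lambda\ge1$, this gives $\operatorname{cost}(\hat\theta/\Lambda)\le-g+O(\delta\Delta)$. The point $\hat\theta/\Lambda$ lies in $\mathcal P$ and has all loads at most $1$. By Lemma 4.3, the chosen move minimizes $F$ to within $O(\delta\Delta)$. For a sufficiently small constant $\delta$, this error is at most $\Delta/8$.

The conjugates $f_h^*$ can be evaluated to inverse-polynomial error by the ellipsoid method in fixed dimension, using polylogarithmically many operations. The maximum defining $\sigma_h(a)$ is attained at one of constantly many vertices of a polytope. We keep these values, the prices and $1/\Lambda$ to $O(\log m)$ bits, rounding $1/\Lambda$ down. Moves remain exactly in $\mathcal M$, and the added error is at most $\Delta/8$.

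Each half-step thus leaves error at most $\Delta/4$, so the new gap is at most $\Delta/2$. There are $O(\log m)$ halvings, $O(\log m)$ price updates per half-step and $O(\log m)$ flow rounds per response. All other operations are polylogarithmic-time computations on single hyperedges, or global sums and maxima. ∎

### B.4. Deferred proof from Section 5

*Proof of Corollary 5.1.* Part 2 follows from Lemma 2.2 and Theorem 3.1.

For Part 1, let $\rho_i=1/W_{ii}$. Intervals on a line have a common point exactly when they intersect pairwise. Hence $\mathcal Q_{W,\infty}=\nu^2$, where

$$\nu(x)=\max_{i,j}\frac{x_i-x_j}{\rho_i+\rho_j}.$$

This potential is rational and piecewise quadratic. Label the $r\ge3$ coordinates so that $\rho_1>\rho_2$.

Suppose (T) holds. On the cone $x_1>\dots>x_r$, the function $\nu$ is positive and has no kink, so it equals a single term of the maximum. By continuity, that term is positive at both $e_1$ and $\mathbf 1-e_r$. It must therefore be $(x_1-x_r)/(\rho_1+\rho_r)$. At $e_1+e_2$, however, the term $(x_2-x_r)/(\rho_2+\rho_r)$ is larger. Thus (T) fails, and Theorem 3.2 applies. ∎
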